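# On the Guaranteed Consistency of Neurons with Binary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt showed that maximizing the number of examples learned by a neuron with binary weights is NP-hard even for example sets of coincidence 1. We ask how many examples such a neuron can always learn when the coincidence is bounded and the labels are chosen by an adversary.

Consider $m$ examples of Hamming-weight $H$ and coincidence at most a constant $C<H$. If all $n$ inputs are used equally often, then for every labelling a neuron consistent with $m/2+\Omega(\min\{m,\sqrt{mn}\})$ examples can be found in randomized polynomial time. The hidden constant does not depend on $H$, and random labels admit no more. Thus no labelling is harder than a random one by more than a constant factor.

Without any assumption on the use of the inputs, we determine the least possible surplus over $m/2$ for all $m$ and $H$, up to a factor depending only on $C$. We also show that exceeding the guarantee by a large constant factor is NP-hard under randomized reductions.

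> ... truth will sooner come out from error than from confusion ...
>
> FRANCIS BACON (1620), *Novum Organum*, Book II

## 1 Introduction

The maximum consistency problem asks for a neuron that agrees with as many given examples as possible. Schmitt [12, 13] classified this problem for binary weights by two parameters of the example set. Its heaviness is the largest number of ones in an example, and its coincidence is the largest number of ones that two examples share. Coincidence 1 and heaviness 2 already yield NP-completeness, so small coincidence is of little help in finding the optimum.

This leaves open whether small coincidence makes the optimum large. A constant neuron agrees with half of the $m$ examples. If the labels are random, then no neuron with $n$ binary weights is likely to gain more than $\sqrt{mn}$ on this. An adversary who knows how the examples overlap might be expected to do more damage than a coin. We show that he gains at most a constant factor when the examples have equal weight and bounded coincidence and use all inputs equally often. Patterns of equal weight are a customary assumption for associative memories with binary synapses [11].

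Guarantees of this kind have a long history for graphs and hypergraphs, including the work of Erdős and Spencer [6] on imbalances and of Edwards [5] on cuts. Janzer and Portier [9] obtained cuts of surplus $\Omega(m^{3/4})$ in linear hypergraphs of any fixed uniformity at least 4. Barak *et al.* [1], building on Dinur *et al.* [4], consider constraints of arity $H$ in which every variable occurs at most $D$ times. They beat a random assignment by a fraction $e^{-O(H)}/\sqrt D$ for parity constraints of odd arity, and for arbitrary constraints of coincidence 1 without triangles. Their method settles our question for bounded $H$, as we record in Lemma 9.

The main contribution here is the case of unbounded $H$. For neurons we obtain the fraction $\Omega(\min\{1,\sqrt{H/D}\})$. It increases with the arity, is optimal in both parameters, and permits triangles and any constant coincidence.

The idea closest to our algorithm is due to Bubeck, Eldan, Lee, and Mikulincer [3]. They perturb a random weight vector by a sum of the examples, each multiplied by its label and by a Hermite polynomial of its activation. For polynomially many nearly orthogonal examples, this gives a rectified linear unit with real weights that correlates with the labels. Up to logarithmic factors, their bound corresponds to the middle case of Theorem 2. Our rule uses a product of linear forms in place of the Hermite polynomial. Statistics that remain unbiased when a few variables are fixed also play a role in [9]. The new difficulty is to control the interference among the examples after the weights have been made binary, while losing only a constant factor.

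Section 2 contains the definitions and the main theorems. Section 3 presents example sets on which little can be achieved, and Section 4 gives the matching algorithm. In Section 5 we discuss the hypotheses and some open questions.

## 2 Definitions and Main Results

### 2.1 Neurons

We identify a Boolean input vector with the set $X\subseteq\{1,\dots,n\}$ of its ones. For a vector $w$ we write $w(X)=\sum_{i\in X}w_i$. A *neuron* consists of weights $w\in\{0,1\}^n$ and a threshold $t\in\{0,\dots,n\}$. Its output is $f(X)=1$ if $w(X)\ge t$, and $f(X)=-1$ otherwise. For $n\ge2$ there are $2^n(n+1)<4^n$ neurons.

On sets of a fixed size $H$, every function

$$X\mapsto \operatorname{sgn}(u(X)-\theta),\qquad u\in\{-1,1\}^n,\ \theta\in\mathbb R\setminus\mathbb Z, \tag{1}$$

is computed by a neuron. Indeed, take $w_i=(u_i+1)/2$ and $t=\lceil(\theta+H)/2\rceil$. If this $t$ is not in $\{0,\dots,H\}$, the function is constant, and we take $w=0$ and $t\in\{0,1\}$. The functions (1) are closed under negation.

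### 2.2 Examples

Let $1\le C<H$. A *$(C,H)$-set* $S$ consists of $m$ sets $X$ of size exactly $H$, any two of which share at most $C$ inputs, together with labels $y_X\in\{-1,1\}$. The letters $X,Y,Z$ always range over these sets.

The *degree* $D_i$ of input $i$ is the number of sets containing it. We call $S$ *regular* if all $n$ degrees are equal. We put

$$\gamma_i=\sqrt{\frac{H}{\max\{D_i,H\}}},\qquad \gamma(X)=\frac1H\sum_{i\in X}\gamma_i,$$

$$\Lambda(S)=\sum_X\gamma(X)=\sum_{i=1}^n\min\Big\{\frac{D_i}{H},\sqrt{\frac{D_i}{H}}\Big\}.$$

These quantities do not depend on the labels. For regular $S$ we have $D_i=mH/n$, and hence $\Lambda(S)=\min\{m,\sqrt{mn}\}$.

### 2.3 Surplus

A neuron $f$ is *consistent with* the example $X$ if $f(X)=y_X$. The *surplus* $\operatorname{sp}(S)$ is the largest number of examples with which a neuron is consistent, minus $m/2$. Equivalently,

$$\operatorname{sp}(S)=\frac12\max_f\sum_X y_Xf(X).$$

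All constants implied by $O$, $\Theta$, $\lesssim$, and $\gtrsim$ depend on $C$ only. Running times are polynomial in $m$ and $n$ for fixed $C$, with $H$ part of the input.

### 2.4 Main Results: Tight Guarantees for Maximum Consistency

**Theorem 1** *For every $C$ there is a constant $c>0$ such that every $(C,H)$-set $S$ has a neuron consistent with at least $m/2+c\Lambda(S)$ examples. Such a neuron can be found in randomized polynomial time. In particular, if $S$ is regular then*

$$\operatorname{sp}(S)\ge c\min\{m,\sqrt{mn}\}.$$

*On the other hand, all but a fraction $(4/e^2)^n$ of the labellings of the same sets have surplus at most $\min\{m,\sqrt{mn}\}$.*

Next we let the adversary choose the sets and the number of inputs as well.

**Theorem 2** *For all $m\geq1$ and $H>C$, the least surplus of a $(C,H)$-set with $m$ examples is*

$$\begin{cases}\Theta(m)&\text{if } m\le H^2,\\ \Theta(H\sqrt m)&\text{if } H^2\le m\le H^{C+1},\\ \Theta\big(\sqrt H\,m^{(C+2)/(2C+2)}\big)&\text{if } m\ge H^{C+1}.\end{cases}$$

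The guarantee also marks the limit of efficient learning when much better neurons exist.

**Theorem 3** *Fix $H\ge3$ and $D>4096H$, and let $\delta=\sqrt{H/D}$. For $(1,H)$-sets with degrees at most $D$, consistency with a fraction $1/2+c\delta$ of the examples can be achieved in randomized polynomial time, where $c>0$ is absolute. On the other hand, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm exceeds the fraction $1/2+4\delta$ on all sets for which $5/8-4\delta$ is attainable.*

Finally, a committee of neurons can learn all the examples. For comparison, Baum [2] uses about $m/n$ hidden units with real weights for points in general position.

**Theorem 4** *Every $(C,H)$-set with $m\ge2$ and degrees at most $D$ is classified without error by the majority vote of $O((1+D/H)\log m)$ neurons. For regular sets this number is $O((1+m/n)\log m)$. On the other hand, some labelling of the same sets requires at least $m/(2n)$ neurons.*

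Theorem 1 follows from Lemma 5 and Corollary 15. Theorem 2 combines Corollary 6, Corollary 15, and Lemma 17. The two halves of Theorem 3 are Corollary 15 and Theorem 7, and those of Theorem 4 are Corollary 16 and Lemma 5.

## 3 Example Sets That Are Hard to Learn

We use Hoeffding's inequality [8]. The mean of $k$ independent $\{0,1\}$-valued random variables exceeds its expectation by $x$ or more with probability at most $e^{-2kx^2}$, and the same holds for deviations below it.

**Lemma 5** *If $m$ distinct sets over $n\geq2$ inputs receive independent uniform labels, then the surplus exceeds $\sqrt{mn}$ with probability at most $(4/e^2)^n$. Moreover, some labelling is not the majority vote of fewer than $m/(2n)$ neurons.*

*Proof.* A fixed neuron is consistent with more than $m/2+\sqrt{mn}$ examples with probability at most $e^{-2n}$, and there are fewer than $4^n$ neurons. The committees with at most $k$ members number at most $4^{nk}$, which is less than $2^m$ if $k<m/(2n)$. □

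From now on let

$$\nu=H\max\{H,m^{1/(C+1)}\}.$$

The three expressions in Theorem 2 are the values of $\min\{m,\sqrt{m\nu}\}$.

**Corollary 6** *For all $m$ and $H>C$ there is a $(C,H)$-set with $m$ examples and surplus at most $\min\{m,\sqrt{2m\nu}\}$.*

*Proof.* We use a Reed–Solomon code. Choose a prime $q$ with $\nu/H\le q\le2\nu/H$ and a set $A\subseteq\mathbb F_q$ of size $H$. The inputs are the $Hq\le2\nu$ elements of $A\times\mathbb F_q$. The graphs over $A$ of the polynomials of degree at most $C$ are $q^{C+1}\ge m$ sets of size $H$, any two of which share at most $C$ inputs. Take $m$ of them and apply Lemma 5. □

The next proof follows Trevisan's method [14] of reducing degrees by sampling.

**Theorem 7** *Let $H$, $D$, and $\delta$ be as in Theorem 3. Among $(1,H)$-sets with degrees at most $D$, it is* NP*-hard under randomized reductions to distinguish $\operatorname{sp}(S)\ge(1/8-4\delta)m$ from $\operatorname{sp}(S)\le4\delta m$.*

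*Proof.* Consider systems of equations $\xi_a\xi_b\xi_c=\beta$ over $\{-1,1\}$, each with three distinct variables. Håstad [7] proved that for every $\varepsilon>0$ it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ can be satisfied from those in which at most $1/2+\varepsilon$ can. We take $\varepsilon=\delta/(9H^3)$.

Let the system have $M$ equations, and let variable $a$ occur in $o_a\ge1$ of them. Write $H=H_1+H_2+H_3$ with positive integers, and let $L$ be a large constant multiple of $H$. For each $a$ we create two groups $U_{a,1}$ and $U_{a,-1}$ of $Lo_a$ inputs each. Thus $n=6LM$.

A random example is drawn by making the following choices uniformly:

- an equation and an ordering $a_1,a_2,a_3$ of its variables;
- signs $\sigma_1,\sigma_2,\sigma_3$;
- an $H_k$-subset of $U_{a_k,\sigma_k}$ for $k=1,2,3$.

The example is the union $X$ of the three subsets, with label $y=\beta\sigma_1\sigma_2\sigma_3$.

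Suppose that $\xi$ satisfies a fraction $1-\varepsilon$ of the equations. Give weight 1 exactly to the groups $U_{a,\xi_a}$, and let $t=H$. This neuron outputs 1 if and only if $\sigma_k=\xi_{a_k}$ for all $k$. For a satisfied equation it is therefore right on five of the eight sign patterns. Hence it is consistent with the random example with probability at least $5/8-\delta/2$.

Suppose instead that at most $1/2+\varepsilon$ can be satisfied. Consider the symmetric trilinear form

$$T(\varphi_1,\varphi_2,\varphi_3)=\mathbb E[\beta\,\varphi_1(a_1)\varphi_2(a_2)\varphi_3(a_3)].$$

The expression $T(\varphi,\varphi,\varphi)$ is odd and multilinear in the values of $\varphi$. So its modulus is at most $2\varepsilon$ whenever $|\varphi|\le1$. With independent uniform signs $e_k$ and $\psi=\sum_ke_k\varphi_k$, we have

$$T(\varphi_1,\varphi_2,\varphi_3)=\tfrac16\mathbb E[e_1e_2e_3T(\psi,\psi,\psi)].$$

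Therefore $|T(\varphi_1,\varphi_2,\varphi_3)|\le9\varepsilon$ whenever all $|\varphi_k|\le1$.

Fix a neuron $f$. Let $p_{kr}(a,\sigma)$ be the probability that a random $H_k$-subset of $U_{a,\sigma}$ has total weight $r$, and let $\varphi_{kr}(a)=(p_{kr}(a,1)-p_{kr}(a,-1))/2$. Then

$$\mathbb E[yf(X)]=\sum_{r_1,r_2,r_3}\pm T(\varphi_{1r_1},\varphi_{2r_2},\varphi_{3r_3})\le9H^3\varepsilon=\delta,$$

where the sign is positive if and only if $r_1+r_2+r_3\ge t$. So $f$ is consistent with the random example with probability at most $1/2+\delta/2$.

Now make $m_0=nD/(6H)$ independent draws. Call a draw *bad* if it shares two inputs with another draw, or if one of its inputs lies in more than $D$ draws. A draw contains a given input with probability $H/n$, and two given inputs with probability at most $H^2/(nL)$. Hence a draw is bad with probability at most

$$m_0\binom H2\frac{H^2}{nL}+H\binom{m_0}{D}\Big(\frac Hn\Big)^D\le\frac{DH^3}{L}+H\Big(\frac e6\Big)^D\le\frac{\delta}{10}$$

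for sufficiently large $L$. With probability at least $0.9$, at most a fraction $\delta$ of the draws is bad. Let $S$ consist of the other draws. It is a $(1,H)$-set with degrees at most $D$.

With probability at least $1-2(4/e^2)^n>0.9$, the fraction of draws on which a neuron is right is, for every neuron, within $\sqrt{n/m_0}=\sqrt6\,\delta$ of its expectation. Deleting the bad draws changes this fraction by at most $\delta$. Since $1/2+\sqrt6+1<4$, the reduction is correct with probability at least $0.8$. □

## 4 Surplus Attainable in Polynomial Time

All our positive results derive from the following weighted statement.

**Theorem 8** *There is a randomized polynomial-time algorithm that, given a $(C,H)$-set and numbers $\mu_X\ge0$, returns a neuron $f$ with*

$$\mathbb E\sum_X\mu_Xy_Xf(X)\gtrsim\sum_X\mu_X\gamma(X).$$

We write $\|Q\|_r=(\mathbb E|Q|^r)^{1/r}$. For a polynomial $Q$ of degree at most $d$ in independent uniform signs, the hypercontractive inequalities [10, Theorems 9.21 and 9.22] state that

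$$\|Q\|_r\le(r-1)^{d/2}\|Q\|_2\quad(r\ge2),\qquad \|Q\|_2\le e^d\|Q\|_1. \tag{2}$$

Put $K=4C(C+1)$. We first dispose of small heaviness by the method of [1, 4].

**Lemma 9** *Theorem 8 holds for $H<4K$.*

*Proof.* Assign the inputs independently and uniformly to blocks $V_1,\dots,V_H$. Call $X$ *transversal* if it meets every block. For $u\in\{-1,1\}^n$ let

$$F(u)=\sum_{X\text{ transversal}}\mu_Xy_X\prod_{v\in X}u_v=\sum_{i\in V_1}u_iG_i,$$

where $G_i$ depends only on signs outside $V_1$. Choose these signs uniformly, and choose $u_i$ for $i\in V_1$ so that $u_iG_i=|G_i|$. Given the blocks, (2) and the Cauchy–Schwarz inequality yield, for $D_i>0$,

$$\mathbb E|G_i|\ge e^{-H}D_i^{-1/2}\sum_{X\ni i\text{ transversal}}\mu_X.$$

For $i\in X$, the probability that $X$ is transversal and $i\in V_1$ is $(H-1)!/H^H$. Since $H$ is bounded, it follows that $\mathbb EF(u)\gtrsim\sum_X\mu_X\gamma(X)$.

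Choose uniform signs $\sigma_1,\dots,\sigma_H$, let $\tilde u_v=\sigma_au_v$ for $v\in V_a$, and return

$$f(X)=\sigma_1\cdots\sigma_H\operatorname{sgn}\big(\tilde u(X)-H+\tfrac12\big)=\sigma_1\cdots\sigma_H\Big(2\prod_{v\in X}\frac{1+\tilde u_v}2-1\Big).$$

This function is of the form (1). Its average over $\sigma$ is $2^{1-H}\prod_{v\in X}u_v$ if $X$ is transversal, and 0 otherwise. Thus $\mathbb E\sum_X\mu_Xy_Xf(X)=2^{1-H}\,\mathbb EF(u)$. □

Until the proof of Theorem 8 is complete, we assume $H\ge4K$. The weight of an input will be computed from the examples that contain it. We first trim these examples so that no other input occurs in too many of them.

**Lemma 10** *For all $i$ and $Y\ni i$ one can compute in polynomial time sets $Y^i\subseteq Y\setminus\{i\}$ with $|Y^i|\ge H/2$ such that, for every $v$,*

$$d_{iv}:=|\{Y\ni i: v\in Y^i\}|\lesssim D_i^{C/(C+1)}.$$

*Proof.* Let $W$ consist of the inputs $v\ne i$ that lie in more than $D_i^{C/(C+1)}$ of the sets containing $i$. Then $|W|\le HD_i^{1/(C+1)}$. Let $\ell=\lfloor H/2\rfloor$. If $|Y\cap W|<\ell$, put $Y^i=Y\setminus(W\cup\{i\})$. Otherwise put $Y^i=Y\setminus\{i\}$.

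The bound is clear for $v\notin W$. An input $v\in W$ survives only in sets of the second kind. Each $C$-subset of $W$ lies in at most one set containing $i$, so the sets of the second kind number at most

$$\binom{|W|}{C}\Big/\binom{\ell}{C}\le(C|W|/\ell)^C\lesssim D_i^{C/(C+1)}.\qquad\square$$

The algorithm has two parameters $\kappa,\rho\in(0,1]$, which will be fixed at the end as functions of $C$. Until then, implied constants do not depend on them. Put

$$\alpha=\kappa/\sqrt H,\qquad N_i=\rho^{-2}\max\{D_i,H\},$$

so that $N_i^{-1/2}=\rho\gamma_i/\sqrt H$.

> **Algorithm** SURPLUS($S$):
>
> I. Assign the inputs independently and uniformly to blocks $V_0,\dots,V_K$. For $v\notin V_0$ choose independent uniform signs $u_v$.
>
> II. For $i\in V_0$ compute
> $$g_i=N_i^{-1/2}\sum_{Y\ni i}y_Y\pi_{iY},\qquad \pi_{iY}=\prod_{a=1}^K\frac{u(Y^i\cap V_a)}{\sqrt H},$$
> and choose independent signs $u_i$ with mean $\sin g_i$.
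>
> III. Choose signs $\sigma_0,\dots,\sigma_K$ uniformly subject to $\sigma_0\cdots\sigma_K=1$. Put $\tilde u_v=\sigma_au_v$ for $v\in V_a$.
>
> IV. Choose $\theta$ with the Fejér density
> $$\frac{1-\cos\alpha\theta}{\pi\alpha\theta^2}=\frac1\pi\int_0^\alpha\Big(1-\frac s\alpha\Big)\cos(s\theta)\,ds.$$
> Return the neuron $f(X)=\operatorname{sgn}(\tilde u(X)-\theta)$.

Fix an example $X$ and write $X_a=X\cap V_a$. We shall show that $y_X\mathbb Ef(X)\gtrsim\gamma(X)$.

Integrating the density in Step IV gives

$$\mathbb E\operatorname{sgn}(x-\theta)=\frac2\pi\int_0^\alpha\Big(1-\frac s\alpha\Big)\frac{\sin sx}{s}\,ds.$$

The distribution in Step III has density $1+\sigma_0\cdots\sigma_K$ with respect to independent signs. Let $\iota=\sqrt{-1}$. As $4$ divides $K$, for all real $x_0,\dots,x_K$ we get

$$\mathbb E\sin\Big(\sum_a\sigma_ax_a\Big)=\operatorname{Im}\Big(\prod_a\cos x_a+\prod_a\iota\sin x_a\Big)=\prod_a\sin x_a.$$

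Averaging also over the signs chosen in Step II, we arrive at

$$\mathbb Ef(X)=\frac2\pi\int_0^\alpha\Big(1-\frac s\alpha\Big)\,\mathbb E[P\,\Psi(g)]\,\frac{ds}s, \tag{3}$$

where

$$P=\prod_{a=1}^K\sin(s\,u(X_a)),\qquad \Psi(z)=\operatorname{Im}\prod_{i\in X_0}(\cos s+\iota\sin s\sin z_i).$$

Only the randomness of Step I remains. We now fix $s\in(0,\alpha]$ and put $\omega=s\sqrt H\le\kappa$.

For $\lambda\in[0,1]$ let $g^\lambda$ be obtained from $g$ by replacing $y_X$ with $\lambda y_X$, and let $h=g^0$. Thus $h$ is the contribution of the other examples. We split $\mathbb E[P\Psi(g)]$ into the *signal* $\mathbb E[P(\Psi(g)-\Psi(h))]$ and the *crosstalk* $\mathbb E[P\Psi(h)]$. To bound the signal from below, we need to know that the signs chosen in Step II are nearly uncorrelated.

**Lemma 11** *For real vectors $q,q'$ and a uniform sign vector $u$,*

$$|\mathbb E[\sin(q\cdot u)\sin(q'\cdot u)]|\lesssim|q\cdot q'|+\sum_vr_v,\qquad\text{where } r_v=|q_vq'_v|(q_v^2+q_v'^2).$$

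*Proof.* The expectation equals $\frac12(\prod_va_v-\prod_vb_v)$, where $a_v=\cos(q_v-q'_v)$ and $b_v=\cos(q_v+q'_v)$. Call $v$ *large* if $\max\{|q_v|,|q'_v|\}>1/2$, and *small* otherwise. For large $v$ we have $|a_v-b_v|\le2|q_vq'_v|\le8r_v$. For small $v$ we have $a_v,b_v\in(0,1]$ and

$$\ln a_v-\ln b_v=2\operatorname{artanh}(\tan q_v\tan q'_v)=2q_vq'_v+O(r_v).$$

All factors lie in $[-1,1]$, and the exponential function is 1-Lipschitz on $(-\infty,0]$. Hence

$$\Big|\prod_va_v-\prod_vb_v\Big|\le\sum_{v\text{ large}}|a_v-b_v|+\Big|\sum_{v\text{ small}}(\ln a_v-\ln b_v)\Big|\le2|q\cdot q'|+O\Big(\sum_vr_v\Big).\qquad\square$$

**Lemma 12** *For any fixed blocks and any $\lambda\in[0,1]$, we have $\|g_i^\lambda\|_2\le\rho$ for $i\in X_0$, and*

$$\Big\|\sum_{i\in X_0}\sin g_i^\lambda\Big\|_2\lesssim\sqrt H.$$

*Proof.* Write $g_i^\lambda=N_i^{-1/2}\sum_{Y\ni i}b_Y\pi_{iY}$ with $|b_Y|\le1$. Let $\pi'_{iY}$ be $\pi_{iY}$ without the factor for $a=1$. Both polynomials have 2-norm at most 1. Their monomials consist of more than $C$ variables from $Y$, so the polynomials belonging to different sets $Y$ are orthogonal. This gives $\|g_i^\lambda\|_2^2\le D_i/N_i\le\rho^2$.

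We have $g_i^\lambda=\sum_{v\in V_1}q_{iv}u_v$, where

$$q_{iv}=(HN_i)^{-1/2}\sum_{Y\ni i:\ v\in Y^i}b_Y\pi'_{iY}$$

does not depend on the signs in $V_1$. For distinct $i,j\in X_0$ we apply Lemma 11 to $q_i$ and $q_j$, and then average over the signs in the other blocks.

By orthogonality, $\beta_{iv}=\|q_{iv}\|_2$ satisfies $\beta_{iv}^2\le d_{iv}/(HN_i)$. Hence $\beta_{iv}^2\le1/H$ and $\sum_v\beta_{iv}^2\le1$. Hölder's inequality and (2) yield

$$\mathbb E\sum_vr_v\lesssim\sum_v\beta_{iv}\beta_{jv}(\beta_{iv}^2+\beta_{jv}^2)\le2/H.$$

Next,

$$q_i\cdot q_j=(N_iN_j)^{-1/2}\sum_{Y\ni i,\ Z\ni j}b_Yb_Z\frac{|Y^i\cap Z^j\cap V_1|}{H}\,\pi'_{iY}\pi'_{jZ}.$$

Let $D_{ij}$ be the number of sets containing both $i$ and $j$. The part with $Y=Z$ has 1-norm at most $D_{ij}/\sqrt{N_iN_j}$.

In the remaining part the fraction is at most $C/H$. Moreover, if $Y\ne Z$ and $Y'\ne Z'$, then

$$\mathbb E[\pi'_{iY}\pi'_{jZ}\pi'_{iY'}\pi'_{jZ'}]=0\quad\text{unless }\{Y,Z\}=\{Y',Z'\}.$$

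Indeed, if the two pairs differ, then one of the four sets occurs only once. Each monomial of its factor has $K-1>3C$ variables, one of which lies outside the other three sets. The at most $2D_iD_j$ surviving expectations are $O(1)$ by Hölder's inequality and (2). So the part with $Y\ne Z$ has 2-norm $O(1/H)$.

Altogether,

$$|\mathbb E[\sin g_i^\lambda\sin g_j^\lambda]|\lesssim\frac1H+\frac{D_{ij}}{N_i}+\frac{D_{ij}}{N_j}.$$

The coincidence bound gives $\sum_{j\in X\setminus\{i\}}D_{ij}\le H+CD_i\le(C+1)N_i$. Summing over all pairs and adding the at most $H$ diagonal terms, we obtain $O(H)$. □

**Lemma 13** *There are $\kappa_0,c_1\in(0,1]$, depending only on $C$, such that for $\kappa,\rho\le\kappa_0$,*

$$y_X\,\mathbb E[P(\Psi(g)-\Psi(h))]\ge c_1\rho\,\omega^{K+1}\gamma(X).$$

*Proof.* Differentiating in $\lambda$ shows that the left side equals

$$\int_0^1\sum_{i\in X}N_i^{-1/2}\,\mathbb E\big[\mathbf 1_{i\in V_0}\,P\,\pi_{iX}\,\partial_i\Psi(g^\lambda)\big]\,d\lambda. \tag{4}$$

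For fixed $z$ we have $\partial_i\Psi(z)=\sin s\,\cos z_i\,\mathbb E\cos(sJ)$. Here $J$ is a sum of independent signs with means $\sin z_j$, for $j\in X_0\setminus\{i\}$. From $1-\cos x\le|x|$ we obtain

$$\Big|\frac{\partial_i\Psi(z)}{\sin s}-1\Big|\le|z_i|+s\,\mathbb E|J|\le|z_i|+s\Big(\sqrt H+1+\Big|\sum_{j\in X_0}\sin z_j\Big|\Big).$$

For $z=g^\lambda$, the right side has 2-norm $O(\rho+\kappa)$ by Lemma 12. By $|\sin x|\le|x|$ and (2), we also have $\|P\pi_{iX}\|_2\le\|P\|_4\|\pi_{iX}\|_4\lesssim\omega^K$. The expectation in (4) is therefore

$$\sin s\cdot\Big(\mathbb E[\mathbf 1_{i\in V_0}P\pi_{iX}]+O\big((\rho+\kappa)\omega^K\big)\Big). \tag{5}$$

Given the blocks, every $v\in X_a$ with $a\ge1$ satisfies

$$\mathbb E[u_v\sin(s\,u(X_a))]=\sin s\,(\cos s)^{|X_a|-1}\ge s/4,$$

because $s^2H\le1$. Since $i\notin X^i$ and $|X^i|-K\ge H/4$, it follows that

$$\mathbb E[\mathbf 1_{i\in V_0}P\pi_{iX}]\ge\Big(\frac s{4\sqrt H}\Big)^K\mathbb E\Big[\mathbf 1_{i\in V_0}\prod_{a=1}^K|X^i\cap V_a|\Big]\ge\Big(\frac s{4\sqrt H}\Big)^K\frac{(H/4)^K}{(K+1)^{K+1}}\gtrsim\omega^K.$$

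For sufficiently small $\kappa_0$, the expression (5) is thus $\gtrsim s\omega^K$. Finally, $s\sum_{i\in X}N_i^{-1/2}=\rho\,\omega\,\gamma(X)$. □

The signal is small when the degrees are large, whereas the $h_i$ are in general of constant size. The crosstalk must therefore cancel to high precision. It does so because each factor of $P$ can be negated by changing only about $\sqrt H$ signs, and such a change has little effect on $h$.

**Lemma 14** *There is $c_2$, depending only on $C$, such that $|\mathbb E[P\Psi(h)]|\le c_2\rho^2\omega\,\gamma(X)$.*

*Proof.* Let $N=\min_{i\in X}N_i$ and $\eta=N^{-1/(C+1)}\le1$. Since

$$1/N=\rho^2\max_{i\in X}\gamma_i^2/H\le\rho^2\gamma(X),$$

it suffices to prove the bound $O(\omega/N)$. The formula for $h_i$ makes sense for every $i\in X$, and we use it whether or not $i\in V_0$.

*Reflection.* Independently for $a=1,\dots,K$, let $R_a$ be a uniformly chosen set of $|u(X_a)|$ inputs among those that carry the majority sign in $X_a$. Let $R=\bigcup_aR_a$. Reversing the signs on $R_a$ turns $u(X_a)$ into $-u(X_a)$. The resulting sign vector on $X_a$ is again uniform, because its distribution is invariant under permutations and its sum has the correct distribution.

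For $\tau\in[0,1]^K$, let $u^\tau$ arise from $u$ by multiplying the coordinates in $R_a$ by $1-2\tau_a$. Let $h(\tau)$ be the vector of polynomials $h$ evaluated at $u^\tau$. For $\tau\in\{0,1\}^K$ the preceding observation gives

$$\mathbb E[P\Psi(h)]=(-1)^{\tau_1+\dots+\tau_K}\,\mathbb E[P\Psi(h(\tau))].$$

For $B\subseteq[K]=\{1,\dots,K\}$ write $\partial_B=\prod_{a\in B}\partial/\partial\tau_a$. We average over the $2^K$ corners, apply the fundamental theorem of calculus in each coordinate, and use $|P|\le1$. This yields

$$|\mathbb E[P\Psi(h)]|\le\sup_{\tau\in[0,1]^K}\mathbb E\big|\partial_{[K]}\Psi(h(\tau))\big|. \tag{6}$$

*Derivatives of $h$.* For $i\in X$ and nonempty $B$ we have

$$\partial_Bh_i(\tau)=N_i^{-1/2}\sum_{Y\ni i,\ Y\ne X}y_Y\prod_{a\in B}\frac{-2u(Y^i\cap R_a)}{\sqrt H}\prod_{a\in[K]\setminus B}\frac{u^\tau(Y^i\cap V_a)}{\sqrt H}.$$

The summand for $Y$ vanishes unless $Y^i$ meets every $R_a$ with $a\in B$. As $|Y\cap X|\le C$, we get

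$$\partial_Bh_i=0\quad\text{if }|B|>C. \tag{7}$$

Condition on the blocks, on the signs in $X\setminus V_0$, and on $R$. The remaining signs of Step I are still independent and uniform. At least $K-C>C$ of the blocks $V_1,\dots,V_K$ are disjoint from $Y\cap X$. In a nonvanishing summand, each of these blocks contributes a linear form without constant term. So every monomial of that summand has more than $C$ variables, all from $Y$, and the summands are orthogonal.

Each summand has conditional second moment at most $(4C^2/H)^{|B|}(1+C^2/H)^K\lesssim1/H$. The conditional second moment of $\partial_Bh_i(\tau)$ is therefore $O(T_i/H)$, where

$$T_i=\sum_{v\in R}\xi_v,\qquad \xi_v=\frac{|\{Y\ni i: Y\ne X,\ v\in Y^i\}|}{N_i}.$$

Applying (2) conditionally, we conclude that

$$\mathbb E|\partial_Bh_i(\tau)|^K\lesssim H^{-K/2}\,\mathbb ET_i^{K/2}.$$

Lemma 10 gives $\xi_v\lesssim\eta$, and the coincidence bound gives $\sum_{v\in X}\xi_v\le C$. Together they imply

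$$\sum_{v\in X}\xi_v\lesssim\min\{1,H\eta\}\le\sqrt{H\eta}.$$

Without conditioning, the distribution of $R$ is invariant under permutations of $X$. Furthermore, $|R|=\sum_{a\geq1}|u(X_a)|$ satisfies $\mathbb E|R|^r\lesssim H^{r/2}$ for $r\le K$. Hence $r$ given distinct inputs of $X$ all lie in $R$ with probability at most $\mathbb E(|R|/H)^r\lesssim H^{-r/2}$.

We expand $T_i^{K/2}$ and group the terms by the number $r$ of distinct inputs. This gives

$$\mathbb ET_i^{K/2}\lesssim\sum_{r=1}^{K/2}\eta^{K/2-r}\Big(H^{-1/2}\sum_{v\in X}\xi_v\Big)^r\lesssim\eta^{K/4}.$$

Consequently,

$$\|\partial_Bh_i(\tau)\|_K\lesssim H^{-1/2}\eta^{1/4}. \tag{8}$$

*The chain rule.* We have

$$\partial_{[K]}\Psi(h(\tau))=\sum_{\{B_1,\dots,B_p\}}\ \sum_{i_1,\dots,i_p\in X_0}(\partial_{i_1}\cdots\partial_{i_p}\Psi)(h(\tau))\prod_{l=1}^p\partial_{B_l}h_{i_l}(\tau),$$

where the outer sum runs over the partitions of $[K]$ into nonempty parts. By (7), only partitions with $p\ge K/C=4(C+1)$ contribute.

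Every factor in the definition of $\Psi$ has modulus at most 1, and each of its derivatives has modulus at most $s$. Thus $|\partial_{i_1}\cdots\partial_{i_p}\Psi|\le s^r$ if there are $r$ distinct indices among $i_1,\dots,i_p$. There are $O(H^r)$ such tuples in $X$. By Hölder's inequality and (8),

$$\mathbb E\big|\partial_{[K]}\Psi(h(\tau))\big|\lesssim\sum_{p=4(C+1)}^K\ \sum_{r=1}^p(Hs)^rH^{-p/2}\eta^{p/4}.$$

Here $(Hs)^rH^{-p/2}=\omega^rH^{(r-p)/2}\le\omega$ and $\eta^{p/4}\le\eta^{C+1}=1/N$. In view of (6), the lemma follows. □

*Proof of Theorem 8.* By Lemma 9 we may assume $H\ge4K$. We insert Lemmas 13 and 14 into (3) and substitute $\omega=s\sqrt H$:

$$\begin{aligned}y_X\mathbb Ef(X)&\ge\frac2\pi\rho\,\gamma(X)\int_0^\kappa\Big(1-\frac\omega\kappa\Big)(c_1\omega^K-c_2\rho)\,d\omega\\&=\frac2\pi\rho\,\gamma(X)\Big(\frac{c_1\kappa^{K+1}}{(K+1)(K+2)}-\frac{c_2\rho\kappa}2\Big).\end{aligned}$$

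Take $\kappa=\kappa_0$, and then take $\rho\le\kappa_0$ so small that the last bracket is positive. Both choices depend on $C$ only. Hence $y_X\mathbb Ef(X)\gtrsim\gamma(X)$ for every $X$, and we sum with the coefficients $\mu_X$.

Exact real arithmetic is not needed. Only the position of $\theta$ relative to the integers $-H,\dots,H$ matters, so all random choices are discrete. Since $\gamma(X)\ge m^{-1/2}$, computing their probabilities with a sufficiently small inverse polynomial error affects only the implied constant. □

**Corollary 15** *A neuron consistent with at least $m/2+c\Lambda(S)$ examples of a $(C,H)$-set can be found in randomized polynomial time, where $c>0$ depends only on $C$. If the degrees are at most $D$ and $D\ge H$, then $\Lambda(S)\ge m\sqrt{H/D}$.*

*Proof.* Apply Theorem 8 with all $\mu_X=1$. The sum $\sum_Xy_Xf(X)$ is at most $m$, and its expectation is $\gtrsim\Lambda(S)\ge\sqrt m$. It therefore reaches half of its expectation with probability $\gtrsim m^{-1/2}$. We take the best of $O(\sqrt m)$ runs. The last statement follows from $\gamma_i\ge\sqrt{H/D}$. □

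**Corollary 16** *Every $(C,H)$-set with $m\ge2$ and degrees at most $D$ agrees with the majority vote of $O((1+D/H)\log m)$ neurons.*

*Proof.* By Theorem 8 and the minimax theorem, there is a distribution on neurons with $y_X\mathbb Ef(X)\ge\varepsilon$ for all $X$, where $\varepsilon\gtrsim\min\{1,\sqrt{H/D}\}$. The majority of $k$ independent samples errs on a given example with probability at most $e^{-k\varepsilon^2/2}$. Take the least odd $k>2\varepsilon^{-2}\ln m$. □

For Theorem 2 it remains to show that bounded coincidence forces the examples to spread over many inputs.

**Lemma 17** *Every $(C,H)$-set satisfies $\Lambda(S)\gtrsim\min\{m,\sqrt{m\nu}\}$.*

*Proof.* If $m\le H$, then all $\gamma_i$ equal 1 and $\Lambda(S)=m$. So let $m>H$. Put $\varepsilon=1/(11C)$, and let $W$ consist of the inputs with $D_i>mH/(\varepsilon\nu)$. Then $|W|\le\varepsilon\nu$. Let $\ell=\max\{C+1,\lceil H/2\rceil\}$, and call $X$ *crowded* if $|X\cap W|\ge\ell$. We claim that at most $m/2$ sets are crowded.

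Suppose that $\nu=Hm^{1/(C+1)}$. Every $(C+1)$-subset of $W$ lies in at most one set. So the number of crowded sets is at most

$$\binom{|W|}{C+1}\Big/\binom{\ell}{C+1}\le\big(2(C+1)\varepsilon\big)^{C+1}m\le m/2.$$

Suppose that $\nu=H^2$. Any $k=\lceil H/(4C)\rceil$ crowded sets would cover at least

$$\frac{kH}2-C\binom k2\ge\frac{3H^2}{32C}>\varepsilon\nu$$

inputs of $W$, which is impossible. So fewer than $H/4<m/4$ sets are crowded.

A set that is not crowded has at least $H-\ell+1\ge H/(C+1)$ inputs outside $W$. Each of them has $\gamma_i\ge\min\{1,\sqrt{\varepsilon\nu/m}\}$. Hence

$$\Lambda(S)\ge\frac m{2(C+1)}\min\Big\{1,\sqrt{\varepsilon\nu/m}\Big\}.\qquad\square$$

This completes the proofs of Theorems 1 to 4.

## 5 Concluding Remarks

Bounded coincidence leaves maximum consistency NP-hard, but on regular example sets it guarantees the order of surplus available for random labels. Neither of the two hypotheses defining a $(C,H)$-set can simply be dropped.

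To see that equal weight is needed, take disjoint pairs $\{i,j\}$, and label $\{i\}$ positive and $\{i,j\}$ negative. The coincidence is 1 and the degrees are at most 2. Since neurons are monotone, the surplus is 0.

To see that the constant must depend on $C$, take the edges of the complete graph on $k$ vertices and replace each vertex by $k$ inputs. This gives a regular $(k,2k)$-set with $\Lambda(S)=m=\binom k2$. On these examples a neuron is determined by its threshold and by the total weight of each of the $k$ groups. Hence there are only $2^{O(k\log k)}$ classifications. As in Lemma 5, random labels leave a surplus of at most an absolute constant times $\sqrt{mk\log k}=o(m)$.

We have not tried to optimize the dependence on $C$, and the constants produced by Section 4 are very small. We do not know whether a polynomial dependence is possible. It is also open whether the logarithm in Theorem 4 can be removed. Finally, neurons with weights $\{-1,1\}$ need not be monotone and escape the first counterexample. For them, a version of Theorem 1 may hold for examples of unequal weight.
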